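# Minimizing Finite Sums with Dropout in Time Polylogarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout turns a finite sum into an expectation, and is usually seen as making optimization harder. The variance-reduced methods designed for this problem take time polynomial in the condition number $\kappa$. In this paper, we show that dropout allows this dependence to be made polylogarithmic. Consider logistic regression or a support vector machine with $n$ samples, $d$ features and at most $s$ nonzeros per sample. We find an $\epsilon$-suboptimal point of the exact dropout objective in $\tilde O((n+d)s^2/\epsilon^2)$ time and $O(n+d)$ extra space, where $\kappa$ enters only through logarithms. The time becomes $\tilde O((n+d)s/\epsilon^4)$ if the benchmark uses a dropout probability larger by $\epsilon$. Without dropout, the same guarantee would solve general sparse systems of linear inequalities in nearly linear time. We also give an SGD-like algorithm with $O(d)$ memory for general nonnegative convex losses. Outside $\tilde O(d)$ iterations, it matches the best dropout loss up to any fixed factor $1+\epsilon$.

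## 1. Introduction

Training a linear model with dropout (Srivastava et al., 2014) means solving

$$\min_\theta\; F_p(\theta)\equiv\frac1n\sum_{i=1}^n \mathbf E\,\phi_i\big((\xi^p\circ x_i)^T\theta\big)+\frac\lambda2\|\theta\|^2 . \tag{1}$$

Here $x_i\in\mathbb R^d$ is a sample with its label absorbed, and $\phi_i$ is a convex loss. The entries of the mask $\xi^p$ are independent. Each equals $0$ with probability $p$ and $1/q$ with probability $q=1-p$. A sample with $s$ nonzeros has $2^s$ perturbed versions, so the data set is effectively infinite.

Several methods extend variance reduction to this setting. They include S-MISO (Bietti & Mairal, 2017), the low-memory methods SSAG and S-SAGA (Zheng & Kwok, 2018), and an accelerated SVRG (Kulunchakov & Mairal, 2020). All of them treat the noise as a cost. Their bounds contain a term of order $\sigma^2\kappa/\epsilon$ or larger, where $\sigma^2$ is a variance constant and $\kappa$ is the condition number. The bounds therefore degrade when the data are badly scaled or when $\lambda$ is small. Small $\lambda$ is natural here, because dropout is itself a regularizer.

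General methods that depend only on $\log\kappa$, such as cutting-plane and interior-point methods, work with $d\times d$ matrices. This rules them out when there are millions of features.

In this paper, we use the noise to obtain a polylogarithmic dependence on $\kappa$ with lightweight iterations. A vector with small dropout loss must tolerate relative perturbations of its coordinates. We show that this tolerance pays for the regret of a coordinatewise learner, at every scale. This leads to two algorithms.

- **Clipped coordinate betting (CCB)** uses $O(d)$ memory and one subgradient per iteration. It handles general nonnegative convex losses, but its guarantee excludes $\tilde O(d)$ iterations.
- **Tilted coordinate betting (TCB)** gives the main result. It minimizes (1) itself for the logistic and hinge losses, using $O(n+d)$ extra memory. For fixed accuracy, its running time is nearly linear on sparse data. The same holds on dense data with $d\le n$ if a small slack in $p$ is allowed.

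Neither algorithm requires a margin or a spectral assumption on the data.

**Notations.** $\|\cdot\|$ is the $\ell_2$-norm, $\circ$ is the elementwise product, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. The relative entropy between Bernoulli laws with means $\pi$ and $q$ is $\mathrm{kl}(\pi,q)$. Each sample has between $1$ and $s$ nonzeros, and $\mathrm{nnz}\le ns$ is their total number. Time counts real arithmetic operations, evaluations of $\exp$, $\log$ and square roots, and random draws. The data are read-only and accessible by sample and by feature. They are not counted as extra space.

## 2. Related Work

### 2.1 Learning with Dropout Noise

By rescaling $\theta$, we may assume that $\|x_i\|\le1$ and $\lambda\le1$, and we put $\kappa=1/\lambda$. We fix $p\in(0,1)$. Constants may depend on $p$, and are bounded on compact subsets of $(0,1)$. For TCB, we use the following assumption.

**Assumption 1.** *There is $b\ge1$ such that $\phi_i(y)=\mathbf E(\tau_i-y)_+$ for each $i$, where $\tau_i\in[-b,b]$ is a random variable that can be sampled in constant time.*

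The hinge loss has $\tau_i=1$, and the smoothed hinge loss has $\tau_i$ uniform on $[0,1]$. The logistic loss $\log(1+e^{-y})$ corresponds to a standard logistic $\tau_i$. Clipping this variable to $[-b,b]$ changes the loss by at most $2e^{-b}$ everywhere. Hence, the logistic loss is covered with $b=\log(8/\epsilon)$, at a cost of $\epsilon/2$ in suboptimality. The notation $\tilde O$ hides logarithms and powers of $b$.

For $\beta\in(0,1)$, define

$$q'=(1-\beta)q,\qquad p'=1-q' .$$

The product of independent masks $\xi^p\circ\xi^\beta$ has the law of $\xi^{p'}$. Thus $F_p\le F_{p'}$ by Jensen's inequality.

Problem (1) is often replaced by an upper bound or an approximation (van der Maaten et al., 2013; Wang & Manning, 2013). Blanchet et al. (2023) apply multilevel Monte Carlo to it.

It is known that dropout adds curvature. Wager et al. (2013) relate it to diagonal adaptive regularization, and Jain et al. (2015) derive strong convexity from it. For the squared loss, the Hessian gains a multiple of its own diagonal, so diagonal rescaling controls the conditioning. This argument fails for the logistic and hinge losses, whose curvature can vanish. The logistic dropout penalty can even stay bounded as the weights diverge (Helmbold & Long, 2015).

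### 2.2 Variance Reduction

S-MISO removes the variance due to sampling $i$ by storing a vector for each sample. S-SAGA uses the linear structure to store a scalar instead. For smooth losses, Kulunchakov & Mairal (2020) obtain the iteration bound

$$O\big((n+\sqrt{n\kappa})\log(1/\epsilon)+\sigma^2\kappa/\epsilon\big).$$

Both terms have the optimal form for black-box methods, so removing $\kappa$ requires the structure of the noise.

### 2.3 Scale-Free and Width-Independent Methods

Our learner is a restarted form of the Prod update (Cesa-Bianchi et al., 2007), used for coin betting (Orabona & Pál, 2016). Coordinatewise regret bounds of this type are known; the closest are those of Kempka et al. (2019). Gradient clipping in this context appears in Cutkosky (2019a), and guarantees that omit some rounds appear in van Erven et al. (2021).

For packing and covering programs, width-independent algorithms avoid polynomial dependence on the size of the coefficients (Luby & Nisan, 1993; Young, 2014). From this literature we borrow variables that only increase, and the random coupling of row and column updates (Grigoriadis & Khachiyan, 1995; Koufogiannakis & Young, 2014). Those packing and covering results concern explicit programs with nonnegative coefficients. Problem (1) has arbitrary signs and exponentially many terms.

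We also use gradients taken at a running average (Cutkosky, 2019b), exponential tilting (Siegmund, 1976), and a Chernoff bound with a variable scale as a convex surrogate (Nemirovski & Shapiro, 2006). Proposition 5 belongs to the family of results on the sharpness of Chernoff bounds (e.g., Talagrand, 1995). We prove the form that we need.

## 3. Coordinate Betting

### 3.1 Exploiting the Noise Structure

Convexity gives $f(\theta)+g^T(u-\theta)\le f(u)$ for a subgradient $g$ at $\theta$. When $u$ is evaluated under dropout, the left side gains a term. All proofs are in the appendix.

**Proposition 1.** *Let $f:\mathbb R^d\to[0,\infty)$ be convex, $g\in\partial f(\theta)$, $\epsilon\in(0,1]$ and $\beta\in(0,1)$. For every $u$,*

$$f(\theta)+g^T(u-\theta)+\frac{\epsilon\beta}{4}\|g\circ u\|\le(1+\epsilon)\,\mathbf E f(\xi^\beta\circ u).$$

We now construct a learner whose regret is a small multiple of $\sum_t\|g_t\circ u\|$. It works with nonnegative vectors indexed by $\mathcal K=\{1,\dots,d\}\times\{+,-\}$. Define $(Dv)_j=v_{(j,+)}-v_{(j,-)}$. For $u\in\mathbb R^d$, let $\tilde u\in\mathbb R^{\mathcal K}$ consist of the positive and negative parts of $u$, so that $D\tilde u=u$.

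> **Algorithm 1** Coordinate betting.
>
> **Input:** $H\ge8$. Write $L=\log H$.
>
> **Initialize** $\eta_k\leftarrow H$, $W_k\leftarrow1/H$ and $V_k\leftarrow0$ for $k\in\mathcal K$. The current bet is always $v=\eta\circ W$.
>
> **Update**$(G,m)$: for each $k$ with $m_k>0$,
> 1. $W_k\leftarrow W_k(1-\eta_kG_k)$ and $V_k\leftarrow V_k+\eta_k^2m_k^2$;
> 2. if $V_k\ge1$, set $\eta_k\leftarrow\eta_k/2$, then $W_k\leftarrow\eta_k/H^2$ and $V_k\leftarrow0$.

In the next Proposition, sums without an index run over the updates. Inside these sums, $\eta$ and $v$ take their values just before the update.

**Proposition 2.** *Consider finitely many updates, each satisfying $|G_k|\le m_k$ for all $k$ and $\|\eta\circ m\|\le\rho\le1/2$. Then:*

*(a) The final wealths satisfy $\sum_kW_k+\sum G^Tv\le4d/H$.*

*(b) The final stepsizes satisfy $1/\eta_k\le1/H+\sum\eta_km_k^2\le1/H+\frac12\sum m_k$.*

*(c) Suppose that $W_k\le H$ and $\eta_k\ge H^{-5}$ for all $k$ before every update. Then at most $25dL/\rho^2$ updates have $\|\eta\circ m\|=\rho$, and for every $u$,*

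$$-\sum G^T\tilde u\le\frac{25L\|u\|_1}{H}+25L\rho\sum\|m\circ\tilde u\| .$$

#### 3.1.1 Clipped Coordinate Betting (CCB)

The first algorithm passes each subgradient to the learner, shrinking it when needed to keep $\|\eta\circ m\|\le\rho$. By Proposition 2(c), this happens rarely. An update takes time proportional to the number of nonzeros of the subgradient.

> **Algorithm 2** Clipped coordinate betting (CCB).
>
> **Input:** $H,\rho,T$. Initialize Algorithm 1.
>
> **For** $t=1,\dots,T$:
> 1. $\theta_t\leftarrow Dv$, and receive $g_t\in\partial f_t(\theta_t)$;
> 2. $w_t\leftarrow\min\{1,\ \rho/\|\eta\circ D^Tg_t\|\}$;
> 3. Update$(w_tD^Tg_t,\ w_t|D^Tg_t|)$.

#### 3.1.2 Tilted Coordinate Betting (TCB)

CCB does not minimize (1), because the clipped iterations may carry most of the loss. For example, a sample may be misclassified only when ten particular features are all dropped, and then have a huge loss. Uniform sampling rarely sees such a mask. TCB finds the important samples and masks by keeping $O(1)$ numbers per sample.

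**Parameters.** The inputs are $\epsilon\in(0,1]$, $\beta\in(0,1/2]$ and a radius $R\ge1$. Let $\epsilon_0>0$ be a sufficiently small constant depending only on $p$. Set

$$H=\Big(\frac{ndRb}{\epsilon_0\epsilon\beta}\Big)^4,\quad L=\log H,\quad \nu=\frac{\epsilon_0\epsilon}{bL},\quad \mu=\frac{\epsilon_0\beta}{L^2},$$

$$\gamma=\epsilon_0\nu\mu,\quad \chi=\frac{\epsilon_0\mu}{L},\quad \alpha=\frac{\epsilon_0\nu\gamma\chi}{L},\quad \rho=\frac{\gamma}{25L}. \tag{2}$$

**State.** Besides the learner, TCB keeps a positive vector $z\in\mathbb R^{\mathcal K}$, a clock $z_0>0$, and a temperature $r_i\ge b$ for each sample. The iterate is $Dz/z_0$. These numbers change only by being *raised*, that is, multiplied by $1+\alpha$. Each stays in a range polynomial in $H$, and so changes only $O(L/\alpha)$ times.

**Potential.** Fix a sample $i$ and drop this index where possible. Below, $j$ runs over the nonzero features of the sample, and $k$ over the pairs $(j,\pm)$. Put $c_{(j,\pm)}=\mp x_{ij}/q$. Call $k$ *harmful* if $c_k>0$ and *helpful* if $c_k<0$. Each feature has one index of each kind. Define

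$$a_k=\frac{|c_k|z_k}{r},\qquad \omega_j=-\frac{x_{ij}(Dz)_j}{qr},\qquad \pi_j=\frac{qe^{\omega_j}}{p+qe^{\omega_j}},\qquad J=\chi^2\sum_{k\text{ harmful}}a_k^2,$$

$$A=e^J\prod_j(p+qe^{\omega_j}),\qquad K=J+\sum_j\mathrm{kl}(\pi_j,q),\qquad M=2J+\sum_j\pi_j\omega_j .$$

Then $A=e^{M-K}$. Let $\zeta_j$ be independent Bernoulli$(q)$ variables, and put

$$S=\sum_j\zeta_j\omega_j,\qquad Y=S+\tau z_0/r .$$

Let $\psi$ be the smoothed hinge that vanishes on $(-\infty,-\nu]$ and has $\psi'(y)=\min\{1,(1+y/\nu)_+\}$. The potentials are

$$\Phi_i=r\,\mathbf E\psi(Y)+\nu rA,\qquad \Phi=\frac1n\sum_{i=1}^n\Phi_i+\sum_{k\in\mathcal K}\frac{\lambda z_k^2}{2z_0}.$$

Since $\psi(y)\ge y_+$ and $\|z\|\ge\|Dz\|$, we have

$$\Phi\ge z_0\,F_p(Dz/z_0)\ge0. \tag{3}$$

The term $\nu rA$ is a small multiple of a Chernoff bound on the loss. It is a product over features, so it is cheap to maintain. The term $J$ ensures that raising a harmful coordinate changes this bound only slightly.

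Call the sample *settled* if $M<4$ and $K\le4L$ when both are evaluated at temperature $(1+\alpha)r$. An unsettled sample has its temperature raised, which costs almost nothing.

**Proposition 3.** *Let $z_0\le1$.*

*(a) A settled sample has $M\le5$ and $K\le5L$ at temperature $r$.*

*(b) An unsettled sample has $(1+\alpha)r<\sum_k|c_k|z_k$. Raising its temperature increases $\Phi_i$ by at most $e^3\alpha r/H^4$.*

**Gradient estimator.** For $k\in\mathcal K\cup\{0\}$, let $\nabla^\alpha_k$ denote the change of a function when $z_k$ is raised, divided by $\alpha z_k$. The temperatures are held fixed. Write $\nabla^\alpha=(\nabla_k^\alpha)_{k\in\mathcal K}$.

To estimate $\nabla^\alpha\Phi_i$, draw $\tau$, and draw the $\zeta_j$ independently from the *tilted* laws Bernoulli$(\pi_j)$. Let $S^j$ and $Y^j$ be $S$ and $Y$ with $\zeta_j$ replaced by $1$. For $k=(j,\pm)$, let $\Delta_k=\alpha c_kz_k/r$, and let $A^k$ be the value of $A$ after raising $z_k$. Set

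$$\hat g_k=\frac{c_k}{\Delta_k}\Big(Ae^{-J}\pi_je^{-S^j}\big[\psi(Y^j+\Delta_k)-\psi(Y^j)\big]+\nu(A^k-A)\Big), \tag{4}$$

$$m_k=\begin{cases}30A|c_k| & k\text{ harmful},\\ 30A|c_k|\pi_j & k\text{ helpful}.\end{cases}$$

Both vectors vanish outside the support of the sample, and are computed in $O(s)$ time.

**Proposition 4.** *If $z_0\le1$ and the sample is settled, then $\mathbf E\hat g_k=\nabla^\alpha_k\Phi_i$, $|\hat g_k|\le m_k$, and*

$$\Big|\nabla_k^\alpha\Phi_i-\frac{\partial\Phi_i}{\partial z_k}\Big|\le m_k\min\{2,\ \alpha a_k/\nu\}.$$

We view $\Phi$ as a sum of $n+2d$ *blocks*. Each block $B$ has an estimator $\hat g^B$ and a bound $m^B$. For the block $\Phi_i/n$, these are $\hat g/n$ and $m/n$. For the block $\lambda z_k^2/(2z_0)$, both equal its exact forward difference, whose only nonzero entry is $\lambda(1+\alpha/2)z_k/z_0$.

> **Algorithm 3** Tilted coordinate betting (TCB).
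>
> **Input:** $\epsilon,\beta,R$. Set the parameters by (2).
>
> **Initialize** Algorithm 1; $z_0\leftarrow1/H$; $z_k\leftarrow1/H$ for all $k$; $r_i\leftarrow b$ for all $i$.
>
> **Repeat:**
> 1. Perform one of the following events, chosen with probability proportional to its rate.
>    - *Clock*, at rate $1/(\alpha z_0)$: raise $z_0$.
>    - *Coordinate $k$*, at rate $v_k/(\alpha z_k)$: raise $z_k$, then raise the temperature of every unsettled sample until it is settled.
>    - *Block $B$*, at rate $\Lambda_B=\|\eta\circ m^B\|/\rho$: draw $\hat g^B$ and call Update$(\hat g^B/\Lambda_B,\ m^B/\Lambda_B)$.
> 2. If $W_k>H$, $z_k>H^3$ or $\eta_k<H^{-5}$ for some $k$, abort and return $\hat\theta=0$.
> 3. If $z_0\ge1$, return $\hat\theta=Dz/z_0$.

Adding $\nu rA$ changes the objective, and we must show that the change is small. The key fact is that the Chernoff bound for a weighted Bernoulli sum loses only a logarithmic factor, whatever the weights are. We need it in the following dual form.

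**Proposition 5.** *Let $\zeta_1,\dots,\zeta_s$ be independent Bernoulli$(q)$ variables. For all $w\in\mathbb R^s$, $\pi\in(0,1)^s$ and $L\ge1$,*

$$e^{-\sum_j\mathrm{kl}(\pi_j,q)}\;\pi^Tw\le\frac{140L}{(pq)^2}\,\mathbf E(\zeta^Tw)_++e^{-L}\|w\|_1 .$$

This yields the counterpart of Proposition 1 for TCB. Here and below, $C$ denotes constants that depend only on $p$, and not on $\epsilon_0$.

**Proposition 6.** *If $z_0\le1$ and all samples are settled, then for every $u$ with $\|u\|\le R$,*

$$\nabla_0^\alpha\Phi+\tilde u^T\nabla^\alpha\Phi+\gamma\sum_B\|m^B\circ\tilde u\|\le F_p(u)+C\epsilon_0\epsilon\,\big(1+F_{p'}(u)\big).$$

### 3.2 Convergence Analysis

#### 3.2.1 CCB

**Assumption 2.** *Each $f_t:\mathbb R^d\to[0,\infty)$ is convex, $f_t(0)\le1$, and $\|g\|_\infty\le1+\|\theta\|_1$ for every $\theta$ and every $g\in\partial f_t(\theta)$.*

After rescaling the losses and $\theta$, this covers both Lipschitz and smooth losses. The $f_t$ may be chosen by an adaptive adversary.

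**Theorem 1.** *Suppose that Assumption 2 holds. Let $\epsilon,\delta\in(0,1]$, $\beta\in(0,1)$ and $R\ge1$. Run CCB with $H=(30dRT/\delta)^2$ and $\rho=\epsilon\beta/(100L)$. Then $w_t=1$ in all but*

$$N\equiv\big\lceil 25dL/\rho^2\big\rceil=O\big(dL^3/(\epsilon\beta)^2\big)$$

*iterations. Moreover, for every $u$ with $\|u\|\le R$,*

$$\sum_{t=1}^Tw_tf_t(\theta_t)\le(1+\epsilon)\sum_{t=1}^Tw_t\,\mathbf Ef_t(\xi^\beta\circ u)+\delta .$$

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If all $f_t$ equal $f$ and $T>N$, then $\min_tf(\theta_t)\le(1+\epsilon)\mathbf Ef(\xi^\beta\circ u)+\delta$.*

*(b) Let $f,f_1,f_2,\dots$ be i.i.d., and let $\hat\theta$ be a uniformly random iterate. For every level $\bar f>0$,*

$$\mathbf E\min\{f(\hat\theta),\bar f\}\le(1+\epsilon)\,\mathbf Ef(\xi^\beta\circ u)+(N\bar f+\delta)/T .$$

For fixed $\epsilon$ and $\beta$, part (a) combines the $\tilde O(d)$ queries of a cutting-plane method with the memory of gradient descent. For the usual benchmark $f(u)$, nearly linear memory and nearly linear query complexity are incompatible at accuracy $1/\mathrm{poly}(d)$ (Marsden et al., 2022).

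Part (b) does not depend on the number of summands. In particular, it applies to the pairwise squared hinge loss used for AUC maximization by Zheng & Kwok (2018). There, the left side with $\bar f=1$ bounds the probability of misranking a pair.

**Remark 1.** The factor $d$ in $N$ is necessary. For $t=1,\dots,d$, let $f_t(\theta)=(1-y_t\theta^{(t)})_+$, where $\theta^{(t)}$ is the $t$-th coordinate. Choose the sign $y_t$ so that $f_t(\theta_t)\ge1$. The vector $u=y$ has dropout loss $\beta$ in each round. If $(1+\epsilon)\beta\le1/2$, the inequality of Theorem 1 forces $\sum_tw_t\le2$, for any algorithm.

#### 3.2.2 TCB

**Theorem 2.** *Suppose that Assumption 1 holds, $\|x_i\|\le1$ and $\lambda\in[0,1]$. For every $u$ with $\|u\|\le R$, the output of TCB satisfies*

$$\mathbf EF_p(\hat\theta)\le F_p(u)+\epsilon\big(1+F_{p'}(u)\big).$$

*TCB uses $O(n+d)$ extra space, and always stops within time*

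$$O\Big((\mathrm{nnz}+ds)\,\frac{b^2L^{10}}{\epsilon^2\beta^2}\Big).$$

The theorem allows $\lambda=0$. For $\lambda>0$, the minimizer has norm at most $\sqrt{2b\kappa}$ at every dropout probability. Hence $\kappa$ enters only through $L$. Write $F_p^*=\min_\theta F_p(\theta)$.

**Corollary 2.** *Let $\lambda>0$. Let the losses satisfy Assumption 1 or be logistic. With suitable inputs, TCB achieves each of the following.*

*(a) $\mathbf EF_p(\hat\theta)\le F_p^*+\epsilon$ in time $\tilde O\big((\mathrm{nnz}+ds)\,s/\epsilon^2\big)$.*

*(b) $\mathbf EF_p(\hat\theta)\le F^*_{p+\epsilon}+\epsilon$ in time $\tilde O\big((\mathrm{nnz}+ds)/\epsilon^4\big)$, provided that $p+\epsilon<1$.*

*(c) If $p$ is drawn uniformly from a fixed interval $[p_0,p_1]\subset(0,1)$ with $p_0<p_1$, then $\mathbf E[F_p(\hat\theta)-F_p^*]\le\epsilon$ in the time of part (b).*

Table 1 compares these bounds with earlier ones. For fixed $\epsilon$, the dependence on $\kappa$ improves from polynomial to polylogarithmic. The earlier bounds remain better when $\kappa$ is small or when very high accuracy is required.

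**Table 1.** Cost of solving (1) with the logistic loss, up to logarithmic factors. Earlier methods are credited with iterate averaging, an initial constant-stepsize phase and $O(s)$ time per iteration. Each has its own variance constant $\sigma^2$.

| method | time | extra space |
|---|---|---|
| SGD | $s(\kappa+\sigma^2\kappa/\epsilon)$ | $d$ |
| S-MISO | $s(n+\kappa+\sigma^2\kappa/\epsilon)$ | $ns+d$ |
| S-SAGA | $s(n+\kappa+\sigma^2\kappa/\epsilon)$ | $n+d$ |
| accelerated SVRG | $s(n+\sqrt{n\kappa}+\sigma^2\kappa/\epsilon)$ | $n+d$ |
| TCB | $s^2(n+d)/\epsilon^2$ | $n+d$ |
| TCB, against $F^*_{p+\epsilon}$ | $s(n+d)/\epsilon^4$ | $n+d$ |

### 3.3 The Role of the Noise

The next Proposition shows that extending Corollary 2(a) to unperturbed data would give a nearly linear-time algorithm for sparse linear feasibility. We know of no such algorithm.

**Proposition 7.** *Suppose that some algorithm achieves the guarantee of Corollary 2(a) for the hinge loss with $p=0$. Let $a_1,\dots,a_n\in\mathbb R^d$ have norm at most $1$ and at most $s$ nonzeros each. Suppose that some unit vector $y^*$ satisfies $a_i^Ty^*\ge\varrho$ for all $i$, with $\varrho>0$ given. Then, with probability at least $1/2$, a vector $y$ with $a_i^Ty>0$ for all $i$ can be found in time $(n+d)s^2\,\mathrm{polylog}(nd/\varrho)$.*

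## 4. Conclusion

We showed that dropout allows linear models to be trained in time polylogarithmic in the condition number, with $O(n+d)$ extra memory. The noise forces good solutions to be robust, and this robustness cancels the regret of a coordinatewise learner. The results are theoretical, and the logarithmic factors in Theorem 2 are large and have not been optimized. It remains open whether the extra factor $s$ in Corollary 2(a) can be removed for every fixed $p$.

## Appendix A. Tilted Bernoulli Variables

Let $\pi=qe^\omega/(p+qe^\omega)$. Direct calculation gives

$$\mathrm{kl}(\pi,q)=\pi\omega-\log(p+qe^\omega),\qquad \frac{d}{d\omega}\mathrm{kl}(\pi,q)=\omega\,\pi(1-\pi),$$

and

$$\pi\le e^{\omega}/p,\qquad 1-\pi\le e^{-\omega}/q. \tag{5}$$

**Lemma 1.** *We have $\;pq\,\pi(1-\pi)\,\omega^2\le\min\{1,\omega^2\}\le\frac{6}{pq}\,\mathrm{kl}(\pi,q)$.*

*Proof.* By (5), $pq\,\pi(1-\pi)\le e^{-|\omega|}$. Since $\omega^2e^{-|\omega|}\le\min\{1,\omega^2\}$, the first inequality follows.

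The logarithmic derivative of $\pi(1-\pi)$ is $1-2\pi\in[-1,1]$. Hence $\pi(1-\pi)\ge pq/e$ for $|\omega|\le1$. Integrating the derivative of $\mathrm{kl}$ from $0$ gives $\mathrm{kl}(\pi,q)\ge\frac{pq}{2e}\min\{1,\omega^2\}$. ∎

These facts and Proposition 5 also hold with $(p',q')$ in place of $(p,q)$. For $\beta\le1/2$, we have $p'\ge p$ and $q'\ge q/2$, so the constants still depend only on $p$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Let $a=g\circ u$, $Z=\sum_ja_j(\xi_j^\beta-1)$ and $y=f(\theta)+g^T(u-\theta)$. Convexity and nonnegativity give $f(\xi^\beta\circ u)\ge(y+Z)_+$.

Let $h=\mathbf 1[Z>0]-\Pr(Z>0)$. Then $0\le1+\epsilon h\le1+\epsilon$ and $\mathbf Eh=\mathbf EZ=0$. Therefore

$$(1+\epsilon)\,\mathbf E(y+Z)_+\ge\mathbf E[(1+\epsilon h)(y+Z)]=y+\epsilon\,\mathbf EZ_+=y+\frac\epsilon2\,\mathbf E|Z| .$$

Let $X$ be the difference of two independent copies of $\xi^\beta$. Its entries are independent and symmetric, with $\mathbf E|X_j|=2\beta$. Apply Khintchine's inequality conditionally on the $|X_j|$, and then Jensen's inequality:

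$$2\,\mathbf E|Z|\ge\mathbf E|a^TX|\ge\frac{1}{\sqrt3}\,\mathbf E\big\|a\circ|X|\big\|\ge\frac{2\beta}{\sqrt3}\|a\| .$$

Thus $\mathbf E|Z|\ge\beta\|a\|/2$. ∎

### B.2 Proof of Proposition 2

Since $|\eta_kG_k|\le1/2$, the wealths stay positive. A *phase* of coordinate $k$ is a maximal run of updates made with the same $\eta_k$.

(a) Step 1 of an update changes $W_k$ by $-G_kv_k$. The initial value and all resets together add at most $H^{-2}(H+H/2+\cdots)=2/H$. Sum over the $2d$ coordinates.

(b) A completed phase with stepsize $\eta_k$ has $\sum\eta_km_k^2\ge1/\eta_k$. At the end of the phase, $1/\eta_k$ increases by exactly $1/\eta_k$. This gives the first inequality. The second follows from $\eta_km_k\le1/2$.

(c) Every phase has stepsize in $[H^{-5},H]$. So each coordinate has at most $1+6\log_2H\le10L$ phases. Within a phase, $\sum\eta_k^2m_k^2\le5/4$. Hence $\sum\|\eta\circ m\|^2\le25dL$, which gives the count.

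A phase starts with $W_k\ge H^{-7}$ and, before any reset, ends with $W_k\le3H/2$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $L\ge2$,

$$-\eta_k\sum_{\text{phase}}G_k\le\log(3H^8/2)+5/4\le9L .$$

The values $1/\eta_k$ of the different phases sum to at most twice the final value. By (b),

$$-\sum G_k\le18L\Big(\frac1H+\sum\eta_km_k^2\Big).$$

Multiply by $\tilde u_k$ and sum over $k$. For each update, the Cauchy–Schwarz inequality gives $\sum_k\tilde u_k\eta_km_k^2\le\rho\|m\circ\tilde u\|$. ∎

### B.3 Proof of Proposition 3

Fix $z$, and let a dot denote the derivative with respect to $t=-\log r$. Then $\dot\omega_j=\omega_j$ and $\dot J=2J$, so $\frac{d}{dt}\log A=M$. By Lemma 1,

$$0\le\dot K=2J+\sum_j\pi_j(1-\pi_j)\omega_j^2\le CK .$$

From $M=\log A+K$ we get $\dot M=M+\dot K$, that is, $\frac{d}{dt}(rM)=r\dot K\ge0$. So $K$ and $rM$ are nonincreasing in $r$. Put $r^+=(1+\alpha)r$.

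(a) We have $K(r)\le(1+\alpha)^C\cdot4L\le5L$. Integrating $\frac{d}{dt}(rM)$ gives

$$rM(r)\le r^+M(r^+)+5CL\alpha r^+ .$$

Hence $M(r)\le(1+\alpha)(4+5CL\alpha)\le5$, because $\alpha\le\epsilon_0/L$.

(b) Suppose that $r^+\ge\sum_k|c_k|z_k$. At $r^+$ we then have $\sum_j|\omega_j|\le1$ and $J\le1$. Since $\mathrm{kl}(\pi_j,q)\le\omega_j^2/8$, this gives $M\le3$ and $K\le2$. So the sample is settled, which proves the first claim.

Next, $\psi(y)-y\psi'(y)\le\frac\nu2\mathbf 1[y\ge-\nu]$, and $|Y-S|\le1$. With $\nu\le1/2$, Markov's inequality gives $\Pr(Y\ge-\nu)\le e^{3/2}\mathbf Ee^S\le6A$. Thus

$$\frac{\partial\Phi_i}{\partial r}=\mathbf E[\psi(Y)-Y\psi'(Y)]+\nu A(1-M)\le\nu\,e^{-K}e^M(4-M).$$

If $M(r^+)\ge4$, then $M\ge4$ on $[r,r^+]$, and the derivative is nonpositive there. If $K(r^+)>4L$, then $K>4L$ on $[r,r^+]$. Since $e^M(4-M)\le e^3$, the derivative is then at most $e^3/H^4$. ∎

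### B.4 Proof of Proposition 4

Let $P$ be the original law of $\zeta$, and $Q$ the tilted law. Then $dP/dQ=Ae^{-J}e^{-S}$. Raising $z_k$ changes $Y$ by $\zeta_j\Delta_k$. For any bounded function $h$, independence under $Q$ gives

$$\mathbf E_P[\zeta_jh(Y)]=Ae^{-J}\pi_j\,\mathbf E_Q\big[e^{-S^j}h(Y^j)\big].$$

Take $h(y)=\psi(y+\Delta_k)-\psi(y)$, and note that $r/(\alpha z_k)=c_k/\Delta_k$. This proves unbiasedness.

For helpful $k$, we have $\Delta_k<0$. For harmful $k$, Proposition 3(a) gives $a_k\le\sqrt{5L}/\chi$. By (2), this implies $\Delta_k=\alpha a_k\le1$ and $3\chi^2a_k\le1$. We bound the two terms of (4) separately.

*First term.* The quotient $[\psi(Y^j+\Delta_k)-\psi(Y^j)]/\Delta_k$ lies in $[0,1]$. It differs from $\psi'(Y^j)$ by at most $|\Delta_k|/\nu$. Both vanish when $S^j<-3$. So the first term has magnitude at most $e^3A\pi_j|c_k|$. Its mean differs from the corresponding derivative by at most $e^3A\pi_j|c_k||\Delta_k|/\nu$.

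*Second term.* Let $A(y)$ be the value of $A$ when $z_k$ is increased so that $\omega_j$ changes by $y$. Here $y$ lies between $0$ and $\Delta_k$.

For helpful $k$, we have $A(y)=A\,(1-\pi_j+\pi_je^y)$ with $y\le0$. Its first two derivatives lie in $[0,A\pi_j]$.

For harmful $k$,

$$A(y)=A\,(1-\pi_j+\pi_je^y)\exp\big(\chi^2(2a_ky+y^2)\big).$$

The first derivative of $\log A(y)$ lies in $[0,2]$, and the second in $[0,1]$. Hence the first two derivatives of $A(y)$ lie in $[0,15A]$ and $[0,37A]$.

The second term is $\nu c_k$ times a difference quotient of $A(y)$. Adding the bounds, with $\nu\le1/2$, gives $|\hat g_k|\le m_k$ and $|\partial\Phi_i/\partial z_k|\le m_k$. It also shows that the forward difference and the derivative differ by at most $m_k|\Delta_k|/\nu=m_k\alpha a_k/\nu$. ∎

### B.5 Proof of Proposition 5

Put $S=\zeta^Tw$. If no $w_j$ is positive, the left side is nonpositive. Otherwise, the continuous function $t\mapsto t\frac{d}{dt}\log\mathbf Ee^{tS}$ starts at $0$ and tends to infinity. It therefore equals $1$ at some $t>0$. The claim is homogeneous in $w$, so we rescale $w$ to make this $t$ equal to $1$.

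Let $Q$ be the law of $\zeta$ tilted by $e^S$. It is a product law with $\mathbf E_QS=1$. Its relative entropy with respect to the original law is $K_*=1-\log\mathbf Ee^S$.

The Gibbs variational inequality gives $\pi^Tw\le\sum_j\mathrm{kl}(\pi_j,q)+\log\mathbf Ee^S$. Since $y\le e^{y-1}$, the left side of the claim is at most $e^{-K_*}$. Also, $\|w\|_1\ge\mathbf E_QS=1$. So the claim holds if $K_*>L$.

Now let $K_*\le L$, and put $I=\mathbf E_Q[S_+e^{-S}]$. Then $\mathbf ES_+=e^{1-K_*}I$. As $372/e<140$, it suffices to prove that

$$1\le\frac{372\,L}{(pq)^2}\,I. \tag{6}$$

All remaining probabilities and expectations are under $Q$. Let $\varphi(y)=\min\{1/2,\max\{1/4,y\}\}$ and $\Gamma=\mathrm{Cov}(S,\varphi(S))$.

*Lower bound on $\Gamma$.* Put $e_1=\mathbf E[(1-S)\mathbf 1[S\le1/4]]$ and $e_2=Q(1/4<S<2)$. Then

$$\Gamma=\mathbf E[(1-S)(1/2-\varphi(S))]\ge e_1/4 .$$

Since $ye^{-y}\ge1/6$ on $[1/4,2]$, we have $e_2\le6I$. Moreover, $Q(S\le1/4)\le4e_1/3$, and

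$$Q(S\ge2)\le\mathbf E(S-1)_+=\mathbf E(1-S)_+\le e_1+e_2 .$$

Adding the probabilities of the three ranges gives

$$1\le\tfrac73e_1+2e_2\le10\,\Gamma+12\,I. \tag{7}$$

*Upper bound on $\Gamma$.* Discard the zero weights. Let $S_j^+$ be $S$ with $\zeta_j$ set to the value that makes $S$ larger, and let $\ell_j$ be the probability of the other value. By (5), $\ell_j\le e^{-|w_j|}/(pq)$. Independence gives

$$\Gamma=\sum_j|w_j|\,\ell_j(1-\ell_j)\,\mathbf E\big[\varphi(S_j^+)-\varphi(S_j^+-|w_j|)\big].$$

The difference $\varphi(y)-\varphi(y-|w_j|)$ is at most $\min\{1,|w_j|\}$, and vanishes outside $[1/4,\,1/2+|w_j|]$. On this interval,

$$ye^{-y}\ge\tfrac16(1+|w_j|)\,e^{-|w_j|},$$

because $ye^{-y}$ is unimodal and the inequality holds at both endpoints. Finally, $(1-\ell_j)\,\mathbf E[(S_j^+)_+e^{-S_j^+}]\le I$. Combining these facts with Lemma 1,

$$\Gamma\le\frac{6I}{pq}\sum_j\frac{|w_j|\min\{1,|w_j|\}}{1+|w_j|}\le\frac{6I}{pq}\sum_j\min\{1,w_j^2\}\le\frac{36\,K_*}{(pq)^2}\,I .$$

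Substituting in (7) proves (6). ∎

### B.6 Proof of Proposition 6

We first show that the slightly larger dropout probability $p'$ absorbs a perturbation of the tilt.

**Lemma 2.** *Use the parameters in (2). Let $\pi\in(0,1)^s$ satisfy $K_1\equiv\sum_j\mathrm{kl}(\pi_j,q)\le5L$. For $w\in\mathbb R^s$, define $U\ge0$ by*

$$U^2=\sum_{w_j>0}w_j^2+\sum_{w_j\le0}\pi_j^2w_j^2 .$$

*If $\zeta'$ has independent Bernoulli$(q')$ entries, then*

$$e^{-K_1}(\pi^Tw+\mu U)\le CL\,\mathbf E\Big(\frac{w^T\zeta'}{1-\beta}\Big)_++\frac{C\|w\|_1}{H}.$$

*Proof.* We may assume that $w\ne0$. Define a nonnegative unit vector $y$ and new means $\pi'$ by

$$y_j=w_j/U,\qquad \pi_j'=(1-\beta)(\pi_j+\mu y_j)\qquad\text{if }w_j>0,$$

$$y_j=\pi_j|w_j|/U,\qquad \pi_j'=(1-\beta)\pi_j(1-\mu y_j)\qquad\text{if }w_j\le0 .$$

Then $0<\pi_j'\le1-\beta/2$ and $w^T\pi'=(1-\beta)(\pi^Tw+\mu U)$. By Proposition 5 at $(p',q')$, it suffices to show that $K_2\equiv\sum_j\mathrm{kl}(\pi_j',q')\le K_1+1$.

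Let $\pi_j^0=(1-\beta)\pi_j$. The data processing inequality gives $\mathrm{kl}(\pi_j^0,q')\le\mathrm{kl}(\pi_j,q)$. The derivative of $\mathrm{kl}(\cdot,q')$ at $\pi_j'$ is

$$\omega_j'=\log\frac{\pi_j'\,p'}{(1-\pi_j')\,q'},$$

which is also the tilt that takes $q'$ to $\pi_j'$. By convexity,

$$K_2\le K_1+\sum_j\omega_j'(\pi_j'-\pi_j^0).$$

If $w_j>0$, then $0\le\pi_j'-\pi_j^0\le\mu y_j$, and $\omega_j'\le\log(2/(\beta q'))\le CL$. If $w_j\le0$, then $0\le\pi_j^0-\pi_j'\le2\mu y_j\pi_j'$, and (5) gives $\pi_j'(\omega_j')_-\le\min\{1,|\omega_j'|\}/p'$.

In both cases, the $j$-th term is at most $CL\mu y_j\min\{1,|\omega_j'|\}$. By the Cauchy–Schwarz inequality, Lemma 1 and (2),

$$K_2\le K_1+CL\mu\sqrt{K_2}\le K_1+\frac{1+K_2}{10L}.$$

This first gives $K_2\le6L$, and then $K_2\le K_1+1$. ∎

*Proof of Proposition 6.* Fix a sample, and put $w_j=-x_{ij}u_j/q$. At most one of $\tilde u_{(j,+)}$ and $\tilde u_{(j,-)}$ is nonzero. Its index is harmful exactly when $w_j>0$. Hence

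$$\|m\circ\tilde u\|=30AU,$$

with $U$ as in Lemma 2. Let $f_p$ and $f_{p'}$ be the expected losses of $u$ on this sample at dropout probabilities $p$ and $p'$.

*Step 1: replace the forward differences by derivatives.* Call a helpful index $k=(j,\pm)$ *frozen* if $\omega_j<-L$. Since $A\le e^5$, (5) gives $m_k\le C/H$ for such $k$.

Let $k$ be helpful and not frozen, and let $k'$ be the harmful index of the same feature. Then

$$a_k=a_{k'}-\omega_j\le a_{k'}+L\min\{1,|\omega_j|\}.$$

By $K\le5L$ and Lemma 1, the vector of all $a_k$ with $k$ not frozen has norm at most

$$2\sqrt{5L}/\chi+CL^{3/2}\le C\sqrt L/\chi\le\gamma\nu/\alpha .$$

Proposition 4 and the Cauchy–Schwarz inequality now give

$$\tilde u^T\nabla^\alpha\Phi_i\le\tilde u^T\nabla_z\Phi_i+30\gamma AU+C\|u\|_1/H .$$

Since $\psi'$ is $1/\nu$-Lipschitz and $|\tau z_0/r|\le1$, we also have $\nabla_0^\alpha\Phi_i\le\partial\Phi_i/\partial z_0+b\alpha/\nu$.

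*Step 2: bound the derivatives.* Using $0\le\psi'\le1$ and $J\le5L$,

$$\begin{aligned}\frac{\partial\Phi_i}{\partial z_0}+\tilde u^T\nabla_z\Phi_i&=\mathbf E\big[\psi'(Y)(\tau+\zeta^Tw)\big]+\nu A\Big(\pi^Tw+2\chi^2\sum_{k\text{ harmful}}a_kc_k\tilde u_k\Big)\\&\le f_p+\nu A\big(\pi^Tw+2\chi\sqrt{5L}\,U\big).\end{aligned}$$

By (2), we have $2\chi\sqrt{5L}+60\gamma/\nu\le\mu$. Also, $b\alpha/\nu$ and $\|u\|_1/H$ are at most $\epsilon_0\epsilon$. Therefore

$$\nabla_0^\alpha\Phi_i+\tilde u^T\nabla^\alpha\Phi_i+\gamma\|m\circ\tilde u\|\le f_p+\nu A(\pi^Tw+\mu U)+C\epsilon_0\epsilon .$$

*Step 3: apply Lemma 2.* We have $A=e^{M-K}\le e^{5-K_1}$. The variable $w^T\zeta'/(1-\beta)$ has the law of $-(\xi^{p'}\circ x_i)^Tu$. So its positive part has mean at most $f_{p'}+b$. Hence

$$\nu A(\pi^Tw+\mu U)\le C\nu L(f_{p'}+b)+C\|u\|_1/H\le C\epsilon_0\epsilon\,(1+f_{p'}).$$

This bound is trivial when its left side is negative.

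*Step 4: the regularizer.* Put $y=z_k/z_0$. The block $\lambda z_k^2/(2z_0)$ contributes

$$\lambda\Big((1+\gamma)\big(1+\tfrac\alpha2\big)y\,\tilde u_k-\frac{y^2}{2(1+\alpha)}\Big)\le(1+C\gamma)\frac\lambda2\tilde u_k^2 ,$$

where we maximized over $y$ and used $\alpha\le\gamma$. Average over the samples and add the regularizer blocks. Since $\gamma\le\epsilon_0\epsilon$, the claim follows. ∎

### B.7 Proof of Theorem 1 and Corollary 1

We first check the hypothesis of Proposition 2(c). By convexity,

$$G^Tv=w_tg_t^T\theta_t\ge w_t\big(f_t(\theta_t)-f_t(0)\big)\ge-1 .$$

So Proposition 2(a) gives $\sum_kW_k\le T+1\le H$ at all times. Consequently, $\|\theta_t\|_1\le H(T+1)$ and $m_k\le H^2$. Proposition 2(b) then gives $1/\eta_k\le H^3$.

An iteration with $w_t<1$ has $\|\eta\circ m\|=\rho$, so there are at most $N$ of them. Adding parts (a) and (c) of Proposition 2,

$$\sum_tw_tg_t^T(\theta_t-u)\le\frac{4d+25LdR}{H}+\frac{\epsilon\beta}{4}\sum_tw_t\|g_t\circ u\| .$$

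Since $L\le\sqrt H$, the first term on the right is at most $\delta$. Apply Proposition 1 to each $f_t$, multiply by $w_t$, and sum. This proves the theorem.

For Corollary 1(a), divide by $\sum_tw_t\ge1$. For Corollary 1(b), note that

$$\sum_t\min\{f_t(\theta_t),\bar f\}\le N\bar f+\sum_tw_tf_t(\theta_t).$$

Apply the theorem, and bound the weights on its right side by $1$. Then take expectations, using that $\theta_t$ is independent of $f_t$. ∎

### B.8 Proof of Theorem 2

Initially, $\sum_k|c_k|z_k\le2d/(qH)\le b$, so all samples are settled by Proposition 3(b). Only coordinate events can unsettle a sample. Hence, before every event, all samples are settled and $z_0<1$.

By Proposition 4, every call to Update has $|G_k|\le m_k$ and $\|\eta\circ m\|=\rho$. The abort rule enforces the hypothesis of Proposition 2(c).

**Running time.** There are at most $25dL/\rho^2$ block events. The clock and each $z_k$ are raised $O(L/\alpha)$ times. By Proposition 3(b), $r_i\le\max\{b,4dH^3/q\}$, so the same holds for each temperature. Each $\eta_k$ is halved $O(L)$ times.

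For each sample, store $J$, $\sum_j\pi_j\omega_j$ and $\sum_j\log(p+qe^{\omega_j})$ at the two temperatures $r$ and $(1+\alpha)r$. Also store $\|\eta\circ m\|^2/A^2$. Each of these is a sum over the features of the sample, and each term takes constant time to compute. Keep the event rates in a binary sum tree. Sampling an event or changing a rate then takes $O(L)$ time. The total space is $O(n+d)$, and the costs are as follows.

- A change of $z_k$ or $\eta_k$ costs $O(L)$, plus $O(L)$ for each sample containing the feature.
- A temperature raise costs $O(L)$, plus time linear in the number of nonzeros of the sample.
- A clock event costs $O(dL)$, to update the rates of the regularizer blocks.
- A block event costs $O(sL)$, apart from the changes of $\eta$ counted above.

The total is $O\big((\mathrm{nnz}+d)L^2/\alpha+dsL^2/\rho^2\big)$. By (2), both $1/\alpha$ and $1/\rho^2$ are $O(b^2L^8/(\epsilon\beta)^2)$. This gives the stated time.

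**Expected increments.** At each iteration, let $h$ be the reciprocal of the total rate. Let $(G,m)$ be the arguments of Update, with $G=m=0$ if the event is not a block event. Conditionally on the past, the expected increments of $z_0$ and $z_k$ are $h$ and $hv_k$. Also,

$$\mathbf EG=h\nabla^\alpha\Phi,\qquad \mathbf Em=h\sum_Bm^B,\qquad \mathbf E\|m\circ\tilde u\|=h\sum_B\|m^B\circ\tilde u\| .$$

Leaving out temperature raises, the expected increment of $\Phi$ is

$$h\big(\nabla_0^\alpha\Phi+v^T\nabla^\alpha\Phi\big)=h\nabla_0^\alpha\Phi+\mathbf E\,G^Tv .$$

The number of iterations is bounded deterministically, so we may sum these identities up to termination. Below, sums without an index run over the iterations. The final clock is at most $1+\alpha$, so $\mathbf E\sum h\le1+\alpha$.

By Proposition 3(b), all temperature raises together increase $\Phi$ by at most $Cd/H$. Initially, $A\le e^2$. Since $\psi(y)\le|y|+\nu/2$, the initial potential is at most $C\nu b+Cbd/H\le C\epsilon_0\epsilon$. With Proposition 2(a), the final state therefore satisfies

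$$\mathbf E\Big[\Phi+\sum_kW_k\Big]\le C\epsilon_0\epsilon+\mathbf E\sum h\nabla_0^\alpha\Phi . \tag{8}$$

**Comparison with $u$.** Let $\Gamma(u)\ge0$ be the right side of Proposition 6. That Proposition and the identities above give

$$\mathbf E\sum h\nabla_0^\alpha\Phi\le(1+\alpha)\Gamma(u)+\mathbf E\Big[-\sum G^T\tilde u-\gamma\sum\|m\circ\tilde u\|\Big].$$

Since $\gamma=25L\rho$, Proposition 2(c) bounds the bracket by $25LdR/H\le C\epsilon_0\epsilon$ on every run. Substitute in (8), and use $\alpha F_p(u)\le\epsilon_0\epsilon F_{p'}(u)$. We obtain

$$\mathbf E\Big[\Phi+\sum_kW_k\Big]\le F_p(u)+C\epsilon_0\epsilon\big(1+F_{p'}(u)\big). \tag{9}$$

**Probability of aborting.** We bound the expected final value of each monitored quantity.

- Taking $u=0$ in (9) gives $\mathbf E\sum_kW_k\le Cb$.
- Before every event, $v_k\le H^2$. Hence $\mathbf Ez_k\le3H^2$.
- Before every event, $\sum_Bm_k^B\le C+2z_k/z_0\le CH^4$. Proposition 2(b) then gives $\mathbf E[1/\eta_k]\le CH^4$.

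By Markov's inequality and a union bound, TCB aborts with probability at most $C(b+d)/H$. In that case, $F_p(\hat\theta)=F_p(0)\le b$. Otherwise $z_0\ge1$, and $F_p(\hat\theta)\le\Phi$ by (3). Hence

$$\mathbf EF_p(\hat\theta)\le F_p(u)+C\epsilon_0\epsilon\big(1+F_{p'}(u)\big).$$

Choosing $\epsilon_0\le1/C$ completes the proof. ∎

### B.9 Proof of Corollary 2

By Section 2.1, it suffices to work under Assumption 1. At every dropout probability, the objective at $0$ is at most $b$. So the minimizer has norm at most $R=\sqrt{2b\kappa}$.

(a) Let $u$ minimize $F_p$. Put $\ell=\log(b+2R/q)$ and $\beta=1/(2\sqrt{s\ell})$. We claim that $F_{p'}(u)\le Cb$. Theorem 2 with accuracy parameter $\epsilon/(1+Cb)$ then proves (a).

Consider a sample with $s_i\le s$ nonzeros, and a mask that keeps $X$ of them. The likelihood ratio of this mask under $p'$ relative to $p$ is

$$(1-\beta)^X(1+\beta q/p)^{s_i-X}\le\exp\big(\beta(qs_i-X)/p\big).$$

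By Hoeffding's inequality, under $p'$ we have $X\ge q's_i-\sqrt{s\ell}$ except with probability $e^{-2\ell}$. On this event, the ratio is at most $e^{1/p}$. The loss never exceeds $b+2R/q$, so the complementary event contributes at most $1$ to its mean.

For a given set of kept features, the prediction under $p'$ is $1/(1-\beta)$ times the prediction under $p$. Assumption 1 gives $\phi_i(y/(1-\beta))\le2\phi_i(y)+b$. Therefore

$$F_{p'}(u)\le e^{1/p}\big(2F_p(u)+b\big)+1\le Cb .$$

(b) Let $u$ minimize $F_{p+\epsilon}$, and take $\beta=\epsilon/2$. Then $F_p(u)\le F_{p'}(u)\le F^*_{p+\epsilon}\le b$. Apply Theorem 2 with accuracy parameter $\epsilon/(1+b)$.

(c) The function $p\mapsto F_p^*$ is nondecreasing and takes values in $[0,b]$. For $0<\epsilon_1<1-p_1$, it follows that

$$\int_{p_0}^{p_1}\big(F^*_{p+\epsilon_1}-F_p^*\big)\,dp\le b\,\epsilon_1 .$$

Apply (b) with $\epsilon_1=\epsilon(p_1-p_0)(1-p_1)/(2b)$ in place of $\epsilon$, and average over $p$. ∎

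### B.10 Proof of Proposition 7

Use the variables $\theta=(y,t)\in\mathbb R^{d+1}$. Take the $n$ samples $n(a_i,-1)$, together with $n$ copies of $(0,1)$, and set $\lambda=\varrho^2/100$. After normalization, $\kappa=O(n^2/\varrho^2)$.

The point $(2y^*/\varrho,1)$ has zero hinge loss, so $F_0^*\le1/40$. Run the assumed algorithm with $\epsilon=1/40$. By Markov's inequality, its output satisfies $F_0(y,t)\le1/8$ with probability at least $1/2$.

In that case, $\frac12(1-t)\le1/8$, so $t\ge3/4$. For each $i$, we also have $\frac1{2n}\big(1-n(a_i^Ty-t)\big)\le1/8$. Hence $a_i^Ty>t-1/4>0$. ∎
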